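# The Volume Function of a Learned Analytic ODE: A Counterexample and Short Proofs of Corrected Convergence Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Amorese and Lahijanian bound event probabilities of a learned ordinary differential equation (ODE) by expanding a transported volume in time. Their main theorem asserts that this Taylor series has infinite radius of convergence, and they deduce that the bounds converge to the true probability. Both statements are false, already for a quadratic model in one dimension, so neither can be proved at full strength. We give short, elementary proofs of corrected statements. For every model that is analytic on the closed unit cube and tangent to its faces, the volume is holomorphic on a strip of explicit width. After a classical change of the time variable, the same Taylor coefficients give certified, convergent bounds at every finite horizon. If the learned models converge locally uniformly and the expansion order follows an explicit rule, these bounds converge to the true system's probability.

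## 1 Introduction

A safety certificate for a system with a random initial state often requires the probability that the state lies in a region $R$ at a time $\tau$. For nonlinear dynamics, this number is rarely available in closed form. Amorese and Lahijanian [1] reduce it to the volume of a set moving inside the unit cube. For a polynomial model, every time derivative of that volume can be computed exactly at one instant. This paper examines the question on which their guarantees depend: *do those derivatives yield convergent probability bounds at every horizon?*

The answer in [1] is based on direct Taylor summation. Its Theorem 2 states that the series converges for all time if the model is holomorphic on a large enough polydisk. Its Theorem 6 concludes that the bounds for Bernstein polynomial estimators converge to the true probability. **We do not prove these theorems as stated, because they are false.** Analyticity of the volume does hold, and convergence at every horizon can be recovered by summing the same coefficients differently. We are not aware of an earlier correction.

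The tools for the repair are classical. Cauchy estimates on shrinking domains are standard in the theory of Lie series; see, e.g., [2, Appendix A.2]. Mapping a strip of complex times onto a disk, so that one series covers all real times, is an idea of Poincaré [3] that Sundman used for the three-body problem [4].

The closest recent work is that of Zhu et al. [5]. They trace the divergence of Carleman linearization for the logistic equation to a finite radius of convergence, and they remove it with a conformal map. They study trajectories of particular equations, whereas we need explicit error bounds on probabilities for a whole class of models.

This paper makes four contributions:

i. a counterexample to Theorems 2 and 6 of [1];

ii. a short proof that the volume is analytic under a weaker hypothesis than that of [1], with a radius bound that is sharp up to an absolute constant;

iii. certified bounds on the model's probability that, under the same hypothesis, converge geometrically at each fixed horizon; and

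iv. convergence to the true probability for locally uniformly convergent models, with the expansion order adapted to the model.

### 1.1 Notation

Write $\mathbb U^n=(0,1)^n$, and let $\|\cdot\|$ be the maximum norm on $\mathbb C^n$. For $a\ge0$, let $K_a\subset\mathbb C^n$ be the set of points within distance $a$ of $[0,1]^n$, so that $K_0=[0,1]^n$. The coefficient of $w^k$ in a power series $F$ is $[w^k]F$.

## 2 Problem Formulation

We use the setting of [1]. The true system is $\dot{\mathbf x}=f(\mathbf x)$, with $f$ analytic and globally Lipschitz on $\mathbb R^n$. The initial state is Gaussian with nondegenerate diagonal covariance. Let $\psi:\mathbb R^n\to\mathbb U^n$ apply to each coordinate its initial cumulative distribution function. In the coordinates $\mathbf u=\psi(\mathbf x)$, the initial state $\mathbf u_0$ is uniform and hyperrectangles remain hyperrectangles. We work in these coordinates, writing $g$ for the true vector field and $\phi_s$ for its flow.

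**Definition 1 (Admissible Model).** A field $\hat f:[0,1]^n\to\mathbb R^n$ is *admissible* if

- (A1) $\hat f_i(\mathbf u)=0$ whenever $u_i\in\{0,1\}$, and
- (A2) $\hat f$ extends holomorphically to a neighborhood of $K_\eta$ for some $\eta>0$.

For such a model, fix a positive number $M\ge\sum_i\sup_{K_\eta}|\hat f_i|$ and set

$$\rho=\frac{\eta}{eM}.\tag{1}$$

Condition (A1) is the standing boundary condition of [1]. Theorem 2 of [1] assumes holomorphy on a polydisk of radius $r>1$ about the center of the cube, which implies (A2) with $\eta=1/2$. For a polynomial model and $\eta=1/2$, a valid $M$ is obtained by expanding all components about that center and adding the absolute values of the coefficients.

**Problem 1.** Given a hyperrectangle $R\subseteq\mathbb U^n$ and a horizon $\tau\ge0$,

1. bound, to any prescribed accuracy, the probability that an admissible model's state is in $R$ at time $\tau$, and
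2. show that the bounds approach $P(\phi_\tau(\mathbf u_0)\in R)$ as the model approaches $g$.

## 3 Uncertainty Propagation

This section treats Problem 1.1 for a fixed admissible model $\hat f$ with flow $\hat\phi_s$.

### 3.1 The Control Mass and Its Volume

By (A1) and smoothness, $|\hat f_i(\mathbf u)|\le C\min(u_i,1-u_i)$ on the cube for some constant $C$. No interior trajectory can therefore reach a face in finite time, forward or backward. Hence $\hat\phi_s$ is a diffeomorphism of $\mathbb U^n$ for every real $s$. Define

$$\Omega_s=\hat\phi_{-s}(R),\qquad V(s)=\mathrm{Vol}(\Omega_s)=P\big(\hat\phi_s(\mathbf u_0)\in R\big)\in[0,1].$$

The volume function of [1] is $V_\Omega(t;\tau)=V(\tau-t)$. Thus its expansion point is $s=0$, and the desired probability is $V(\tau)$. The following transport identity is Lemma 1 of [1], which we prove for completeness.

**Lemma 1.** *Let $\Gamma_0=1$ and $\Gamma_k=\nabla\cdot(\Gamma_{k-1}\hat f)$. Then*

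$$V^{(k)}(s)=(-1)^k\int_{\Omega_s}\Gamma_k\,d\mathbf u.$$

*Proof.* The Jacobian $J_s=\det D\hat\phi_{-s}>0$ satisfies Liouville's formula $\partial_sJ_s=-\big((\nabla\cdot\hat f)\circ\hat\phi_{-s}\big)J_s$. The product rule and induction give

$$\partial_s^kJ_s=(-1)^k(\Gamma_k\circ\hat\phi_{-s})\,J_s.$$

These functions are bounded on $\mathbb U^n$, locally uniformly in $s$. Differentiate $V(s)=\int_RJ_s\,d\mathbf u$ under the integral and change variables. ∎

The Taylor coefficients and Taylor polynomials at $s=0$ are therefore

$$a_k=\frac{(-1)^k}{k!}\int_R\Gamma_k\,d\mathbf u,\qquad T_k(s)=\sum_{j=0}^ka_js^j.\tag{2}$$

### 3.2 Convergence of the Taylor Expansion

The logistic equation refutes Theorem 2 of [1].

**Proposition 2.** *Let $n=1$, $\hat f(u)=\lambda u(1-u)$ with $\lambda>0$, and $R=[\tfrac13,\tfrac23]$. This model is entire and satisfies (A1), but the Taylor series of $V$ at $0$ has the finite radius*

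$$\rho_*=\sqrt{\pi^2+(\log2)^2}\,/\,\lambda.$$

*Proof.* The backward flow is $\hat\phi_{-s}(u)=u/\big(u+(1-u)e^{\lambda s}\big)$, so

$$V(s)=\frac{2}{2+e^{\lambda s}}-\frac1{1+2e^{\lambda s}}=\frac{3}{5+4\cosh\lambda s}.\tag{3}$$

This function is meromorphic, and its poles nearest to $0$ are $(\pm\log2\pm i\pi)/\lambda$. ∎

**Remark 1.** The same failure occurs for every nonzero entire admissible model in one dimension. Choose $\beta\in(0,1)$ with $\hat f(\beta)\ne0$ and let $R=(0,\beta]$. Then $V(s)=\hat\phi_{-s}(\beta)$ is nonconstant. An entire extension of $V$ would solve $V'=-\hat f(V)$ on $\mathbb C$, so by uniqueness it would omit the equilibria $0$ and $1$. By Picard's little theorem, an entire function omitting two values is constant, a contradiction.

The error in [1] lies in its inequalities (25)–(28). They bound a derivative on a polydisk by a fixed multiple of the function's supremum on the *same* polydisk. The functions $w^j$ on the unit disk show that no such bound exists. Each differentiation must give up some of the domain, and accounting for this loss gives the correct theorem.

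**Theorem 3.** *For every admissible model, every $k\ge0$, and every real $s$,*

$$|V^{(k)}(s)|\le\sup_{[0,1]^n}|\Gamma_k|\le k!\,\rho^{-k}.\tag{4}$$

*Consequently, $V$ is analytic on $\mathbb R$, with radius of convergence at least $\rho$ at every point. It extends holomorphically to the strip $|\operatorname{Im}z|<\rho$, and $|V(z)|\le2$ for $|\operatorname{Im}z|\le\rho/2$.*

*Proof.* The first inequality follows from Lemma 1 and $\mathrm{Vol}(\Omega_s)\le1$. The second is trivial for $k=0$. For $k\ge1$, put $h=\eta/k$ and

$$A_j=\sup_{K_{\eta-jh}}|\Gamma_j|,\qquad 0\le j\le k.$$

A coordinate disk of radius $h$ centered in $K_{\eta-jh}$ lies in $K_{\eta-(j-1)h}$. The one-variable Cauchy inequality, applied to each term of $\Gamma_j=\sum_i\partial_i(\Gamma_{j-1}\hat f_i)$, gives $A_j\le(M/h)A_{j-1}$. Since $A_0=1$ and $k^k\le e^kk!$,

$$A_k\le(Mk/\eta)^k\le k!\,\rho^{-k}.$$

This proves (4).

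By (4), the Taylor series at any real $s$ converges on the disk $|z-s|<\rho$, and the Lagrange remainder shows that it equals $V$ on the real diameter. Two overlapping disks share a real interval, so their series agree on the overlap. Together they define the extension to the strip. For $|y|\le\rho/2$, the series at $s$ gives $|V(s+iy)|\le\sum_{k\ge0}2^{-k}=2$. ∎

As a bound in terms of $\eta$ and $M$, the radius (1) is sharp up to a constant. In Proposition 2 one may take $\eta=1/2$ and $M=5\lambda/4$, and then $\rho_*<22\rho$ for every $\lambda$.

### 3.3 Bounding the Volume at Every Horizon

Let $\mathcal R\subseteq\mathbb U^n$ be a measurable set containing $\Omega_s$ for all $0\le s\le\tau$. The bound proposed in [1] is

$$\bar P^k_\tau=T_k(\tau)+\delta_k\,\mathrm{Vol}(\mathcal R)\frac{\tau^{k+1}}{(k+1)!},\qquad\delta_k\ge\sup_{\mathcal R}\,(-1)^{k+1}\Gamma_{k+1}.\tag{5}$$

By Theorem 3, one may choose $\delta_k=(k+1)!\,\rho^{-k-1}$, and then (5) converges to $V(\tau)$ for $\tau<\rho$. At longer horizons, every choice can fail.

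**Proposition 4.** *In the example of Proposition 2, let $\tau>\rho_*$. For all choices of $\mathcal R$ and $\delta_k$ allowed in (5),*

$$\limsup_{k\to\infty}\bar P^k_\tau=+\infty.$$

*Proof.* The function (3) is even. For even $k$ we thus have $\int_R\Gamma_{k+1}\,du=0$, which forces $\delta_k\ge0$ because $R\subseteq\mathcal R$. Hence $\bar P_\tau^k\ge T_k(\tau)=T_{k+1}(\tau)$ for even $k$. It suffices to show that the sequence $T_k(\tau)$ is unbounded above.

Suppose $T_k(\tau)\le C$ for all $k$. Then

$$\sum_{k\ge0}\big(C-T_k(\tau)\big)x^k=\frac{C-V(\tau x)}{1-x}$$

has nonnegative coefficients and radius of convergence $\rho_*/\tau<1$. Pringsheim's theorem [6, Theorem IV.6] states that a power series with nonnegative coefficients and finite positive radius $r$ is singular at $x=r$. But by (3), the right-hand side is holomorphic at every point of $(0,1)$, a contradiction. ∎

The Taylor series uses only one disk inside the strip of Theorem 3. Poincaré's substitution reaches the whole real axis. Define

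$$z(w)=\frac\rho\pi\log\frac{1+w}{1-w},\qquad q=\tanh\frac{\pi\tau}{2\rho},\qquad b_k=\sum_{j=0}^ka_j\,[w^k]z(w)^j,$$

and

$$S_m=\sum_{k=0}^mb_kq^k,\qquad E_m=\frac{2q^{m+1}}{1-q}.\tag{6}$$

The sum $S_m$ uses exactly the integrals $a_0,\dots,a_m$ that appear in $T_m$.

**Theorem 5.** *For every admissible model, every $\tau\ge0$, and every $m\ge0$,*

$$|V(\tau)-S_m|\le E_m.$$

*In particular, $S_m+E_m$ is an upper bound on the model's probability and converges to it geometrically as $m\to\infty$.*

*Proof.* For $|w|<1$, the number $(1+w)/(1-w)$ has positive real part, so $|\operatorname{Im}z(w)|<\rho/2$. By Theorem 3, $V(z(w))$ is holomorphic and bounded by $2$ on the unit disk. Since $z(0)=0$, its Taylor coefficients are the $b_k$, and Cauchy's inequality gives $|b_k|\le2$. Finally, $0\le q<1$ and $z(q)=\tau$, so

$$|V(\tau)-S_m|\le\sum_{k>m}2q^k=E_m.\qquad∎$$

## 4 Convergence of Learned Models

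We turn to Problem 1.2. The counterexample above arises from an actual instance of the learning problem in [1]. Let $\Phi$ be the standard normal distribution function, let $x_0\sim\mathcal N(0,1)$, and take

$$f(x)=\lambda\,\frac{\Phi(x)(1-\Phi(x))}{\Phi'(x)}.$$

This field is analytic and even, and $f'=\lambda(1-2\Phi)+xf$. The tail bound $1-\Phi(x)\le\Phi'(x)/x$ for $x>0$ gives $|xf|\le\lambda$. Hence $|f'|\le2\lambda$, and $f$ is globally Lipschitz.

The transformed field is exactly $g(u)=\lambda u(1-u)$. Least squares over Bernstein polynomials of degree $d\ge2$ satisfying (A1) recovers $g$ from any $d-1$ or more distinct samples. Indeed, $g$ has zero loss, and any other minimizer agrees with it at the samples and at both endpoints.

The learning error is therefore zero, yet by Proposition 4 the bounds (5) diverge for $\tau>\rho_*$. This refutes Theorem 6 of [1], and it does so at any prescribed $\tau>0$ once $\lambda$ is large. Capping the bounds at $1$ does not help, since $V(\tau)\le1/3$.

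The bounds of Theorem 5 do have the intended limit. For an admissible model and an integer $k\ge1$, let $m$ be the least order with $E_m\le1/k$, and define

$$B^k_\tau(\hat f)=\min\{1,\;S_m+E_m\}.$$

**Theorem 6.** *Let $\hat f_N$ be admissible models, for example Bernstein polynomials satisfying (A1), that converge to $g$ uniformly on compact subsets of $\mathbb U^n$. For every hyperrectangle $R$ and every $\tau\ge0$, the number $B_\tau^k(\hat f_N)$ is an upper bound on the probability under $\hat f_N$, and*

$$\lim_{N,k\to\infty}B^k_\tau(\hat f_N)=P\big(\phi_\tau(\mathbf u_0)\in R\big).$$

*Proof.* Let $\hat\phi^N$ and $V_N$ be the flow and volume function of $\hat f_N$. Theorem 5 gives

$$0\le B_\tau^k(\hat f_N)-V_N(\tau)\le2/k$$

for all $N$. It remains to find the limit of $V_N(\tau)$.

Fix $\mathbf u\in\mathbb U^n$ and a closed box $U\subset\mathbb U^n$ whose interior contains $\{\phi_s(\mathbf u):0\le s\le\tau\}$. Let $L$ be a Lipschitz constant of $g$ on $U$, and let $\varepsilon_N=\sup_U\|\hat f_N-g\|$. For $s\le\tau$, as long as the model trajectory has stayed in $U$, Grönwall's inequality gives

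$$\|\hat\phi^N_s(\mathbf u)-\phi_s(\mathbf u)\|\le\varepsilon_N\tau e^{L\tau}.$$

For large $N$, this is less than the distance from the true trajectory to $\partial U$. The model trajectory then stays in $U$ up to time $\tau$, and so $\hat\phi^N_\tau(\mathbf u)\to\phi_\tau(\mathbf u)$.

It follows that $\mathbf 1_R(\hat\phi^N_\tau(\mathbf u))\to\mathbf 1_R(\phi_\tau(\mathbf u))$ unless $\phi_\tau(\mathbf u)\in\partial R$. The exceptional set is null because $\phi_\tau$ is a diffeomorphism. Integrating over $\mathbb U^n$ and applying dominated convergence completes the proof. ∎

The convergence assumed here is weaker than the $\mathcal C^k$ convergence that [1] requires of an estimator in its Definition 1 and condition (P1).

**Remark 2.** With data on a grid, Bernstein's classical construction meets this assumption for every true system of Section 2. Use degree $d$ in each variable. Set the coefficient $\theta_{\mathbf j}$ to $g(\mathbf j/d)$ at interior grid points and to $0$ at boundary ones. The resulting model is admissible and equals $\hat f_d(\mathbf u)=\mathbb E\,\theta_{\mathbf J}$, where the $J_i\sim\mathrm{Bin}(d,u_i)$ are independent.

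Linear growth of $f$ and the Gaussian tail bound give $\max_{\mathbf j}\|\theta_{\mathbf j}\|=O(\sqrt{\log d})$. Chebyshev's inequality gives $P(\|\mathbf J/d-\mathbf u\|>\varepsilon)\le n/(4d\varepsilon^2)$. On a compact subset of $\mathbb U^n$, for small $\varepsilon$, we obtain

$$\|\hat f_d-g\|\le\omega(\varepsilon)+O\big(\sqrt{\log d}/(d\varepsilon^2)\big),$$

where $\omega$ is the modulus of continuity of $g$ on a slightly larger compact set. Letting $d\to\infty$ and then $\varepsilon\to0$ proves uniform convergence on that subset.

## 5 Discussion

The reduction to a volume and the exact computation of its derivatives, both taken from [1], are unaffected by the counterexample. Only the summation has to change. The corrected bounds need one numerical estimate of the model, the constant $M$. They require neither an enclosure of the moving set nor a separate procedure for bounding each $\Gamma_k$.

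*Limitations.* Since $(1-q)^{-1}=(1+e^{\pi\tau/\rho})/2$, the order prescribed by (6) grows exponentially in $\tau/\rho$. This resembles the known ill-conditioning of analytic continuation along a strip [7], and we make no claim of practical efficiency at long horizons. The flowpipe algorithm and experiments of [1] re-expand over short intervals, and our results neither confirm nor refute them. Theorem 6 takes convergence of the models as a hypothesis. Remark 2 supplies one estimator that satisfies it, but we do not claim it for least squares on arbitrary data.

## 6 Conclusion

The volume function of an admissible model is analytic at all real times, but its Taylor series can have finite radius and the associated probability bounds can diverge. A Cauchy estimate on shrinking domains gives an explicit strip of holomorphy, and one conformal substitution turns the same coefficients into convergent certified bounds at every finite horizon. For locally uniformly convergent models, with the order chosen from the explicit error bound, these bounds tend to the true probability.
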